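# On the implicit method for multivalued nonexpansive mappings without the endpoint condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution sets $S_\lambda$ of the implicit method $x+\lambda Dx\in Tx$ as $\lambda\to0^+$, where $T$ is nonexpansive with compact convex values and $I-D$ is a contraction. The mapping $T$ need not be single valued at its fixed points. In a Hilbert space, if $T$ leaves a nonempty bounded closed convex set invariant, solutions can always be chosen so as to converge strongly. In a uniformly convex space with a weakly continuous duality map, every fixed point is such a limit if $Fix(T)$ contains no line segment. In a smooth, strictly convex plane, the sets $S_\lambda$ themselves always converge in the sense of Kuratowski. This last result fails in Euclidean $\mathbb R^3$, and it fails for nonconvex values.

**Mathematics Subject Classification.** 47H04, 47H09, 47J20, 47J25.

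**Keywords.** Multivalued nonexpansive mapping, variational inequality, implicit method, endpoint condition, set convergence.

## 1. Introduction

Let $X$ be a real Banach space with duality map $J$, let $T$ be a multivalued nonexpansive mapping on $X$, and let $D:X\to X$ be strongly accretive. Xu and Muglia [1] solve the variational inequality (VI)

$$x^*\in Fix(T),\qquad \langle Dx^*,J(x-x^*)\rangle\ge0\quad\text{for all }x\in Fix(T)\tag{1.1}$$

by the implicit method

$$x_n=\alpha_n(I-\mu_nD)x_n+(1-\alpha_n)x_n^T,\qquad x_n^T\in Tx_n,\tag{1.2}$$

where $\alpha_n,\mu_n\in(0,1]$ and $\alpha_n\to0$. For $\alpha_n<1$, put $\lambda_n=\alpha_n\mu_n/(1-\alpha_n)$. Then (1.2) says that $x_n\in S_{\lambda_n}$, where

$$S_\lambda:=\{x\in X: x+\lambda Dx\in Tx\},\qquad\lambda>0.\tag{1.3}$$

For a single-valued $T$ on a Hilbert space and $D=I-u$, this is Browder's method [2].

Multivalued versions of Browder's theorem generally assume the *endpoint condition*

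$$Tp=\{p\}\quad\text{for all }p\in Fix(T).\tag{1.4}$$

Pietramala [3], who introduced set convergence into this problem, and López Acedo and Xu [4] treated mappings with a unique fixed point, at which (1.4) holds. Sahu [5] and Jung [6] allowed several fixed points, and Jung asked whether (1.4) can be dropped. Shahzad and Zegeye [7] replaced it by nonexpansivity of the mapping that sends $x$ to its nearest points in $Tx$. Xu and Muglia, who point out a gap in the Banach limit arguments of some of this literature, prove the following.

**Theorem 1.1** ([1, Theorem 3.3]). *Let $X$ be reflexive, satisfy Opial's condition and have a single-valued duality map that is weakly continuous at zero. Let $T$ be nonexpansive with compact values, have a fixed point and satisfy (1.4). Let $D$ be $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive, with $\eta,\kappa\in(0,1)$ and $\eta+\kappa>1$. Then every sequence (1.2) converges strongly to the solution of (1.1).*

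Without (1.4), the set $Fix(T)$ need not be convex [8], and an example of Pietramala is cited in [1] as showing that Browder's theorem has no multivalued extension even in $\mathbb R^2$. In that example, however, the sets $S_\lambda$ converge, and only the choice of a point in them oscillates. We therefore ask: *without the endpoint condition, does (1.2) always have a convergent solution, and do the sets $S_\lambda$ converge?*

For $T$ with compact convex values and $I-D$ a contraction, we obtain the following answers.

- In a uniformly convex space with a weakly continuous duality map, a fixed point $p$ is a strong limit of (1.2) whenever it solves the VI along the segments of $Fix(T)$ issuing from $p$ (Theorem 3.4). If $Fix(T)$ contains no segment, $S_\lambda$ converges to the whole of $Fix(T)$, whatever $D$ is (Corollary 3.5).
- In a Hilbert space, a strongly convergent solution exists for every $D$ if $T$ leaves a nonempty bounded closed convex set invariant (Theorem 3.11). The reason is that some fixed point lies in the quasi relative interior of its own image, and such a point can play the role of an endpoint.
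- In a smooth, strictly convex plane, the sets $S_\lambda$ always converge (Theorem 3.12). They need not converge in Euclidean $\mathbb R^3$ (Example 3.13).

These results describe the solution sets. The selections that we use depend on the limit and are not proposed as algorithms.

Section 2 collects the tools. Section 3 contains the results and ends with open questions.

## 2. Preliminaries

For a closed convex set $C$, let $KC(C)$ be the family of its nonempty compact convex subsets, with the Hausdorff metric $H$. Unless stated otherwise, we assume that

- $T:X\to KC(X)$ is nonexpansive, that is, $H(Tx,Ty)\le\|x-y\|$;
- $D=I-f$, where $f:X\to X$ is a contraction with constant $k\in[0,1)$.

The operators of Theorem 1.1 have this form, with $k=\sqrt{(1-\eta)/\kappa}$. In a Hilbert space, every Lipschitzian strongly monotone operator has this form after multiplication by a positive constant, which only rescales $\lambda$. Mappings defined on a closed convex subset $C$ of a Hilbert space are extended by composing with the projection $P_C$.

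The set $S_\lambda$ is the fixed point set of the multivalued contraction

$$\Gamma_\lambda:=(\lambda f+T)/(1+\lambda).$$

We write

$$\operatorname{Li}S_\lambda=\{z:\lim_{\lambda\to0}d(z,S_\lambda)=0\},\qquad \operatorname{Ls}S_\lambda=\{z:\liminf_{\lambda\to0}d(z,S_\lambda)=0\}.$$

Kuratowski convergence means that these two sets coincide. Mosco convergence to $F$ means that $F\subset\operatorname{Li}S_\lambda$ and that $F$ contains all weak limits of sequences $x_n\in S_{\lambda_n}$ with $\lambda_n\to0$.

We call $X$ *admissible* if it is uniformly convex and has a single-valued, weakly sequentially continuous duality map $J_\varphi$ for some gauge $\varphi$. Examples are Hilbert spaces, $\ell^r$ for $1<r<\infty$, and smooth strictly convex spaces of finite dimension. Admissible spaces satisfy Opial's condition [9], so the following lemma applies to them.

**Lemma 2.1** (Lami Dozo [10]). *If $X$ satisfies Opial's condition, $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$, then $x\in Tx$.*

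**Lemma 2.2.** *Let $C\subset X$ be nonempty, closed and convex, and let $\Gamma:C\to KC(C)$ be a contraction.*

(i) *Every continuous selection of $\Gamma$ has a fixed point.*

(ii) *$Fix(\Gamma)$ is nonempty and connected.*

*Proof.* (i) As in Hutchinson's construction [11], $A\mapsto\overline{\operatorname{co}}\bigcup_{x\in A}\Gamma x$ is a contraction of the complete metric space $KC(C)$. Its fixed point is a compact convex set invariant under every selection, so Schauder's theorem applies.

(ii) By Ricceri's theorem [12], the fixed point set of a contraction with nonempty closed convex values is an absolute retract. ∎

Let $X$ be admissible. For $w\in X$, let $T_wx$ denote the point of $Tx$ nearest to $w$. The mapping $T_w$ is continuous, because $T$ is continuous with compact values and nearest points are unique. Clearly

$$\|T_wx-w\|\le\|x-p\|\qquad\text{whenever }w\in Tp.\tag{2.1}$$

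By Lemma 2.2(i), applied to $\Gamma_\lambda$, the equation

$$x+\lambda Dx=T_wx\tag{2.2}$$

has a solution for every $\lambda>0$, and its solutions belong to $S_\lambda$.

We also need three classical facts about continua, that is, nonempty compact connected sets; see [13].

- **(P1)** If a continuum $M$ is not contained in a closed set $B$, then every component of $M\cap B$ meets the boundary of $B$.
- **(P2)** If a closed subset of a closed rectangle separates two points in the rectangle, then so does one of its components.
- **(P3)** Two continua in a closed rectangle must meet if they join two pairs of boundary points that alternate along the boundary.

## 3. Convergence results

We first look at the example that motivates our question.

**Example 3.1** (Pietramala [3]). On $[0,1]^2$, let $T(a,b)$ be the triangle with vertices $(0,0)$, $(a,0)$, $(0,b)$. Then $Fix(T)$ consists of the two sides of the square through the origin. For $D=I-(1,0)$, we have

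$$S_\lambda=[\lambda/(1+\lambda),1]\times\{0\}.$$

Thus (1.2) has divergent solutions, while $S_\lambda$ converges to $[0,1]\times\{0\}$.

Divergent solutions occur for every convex-valued mapping that violates (1.4). The estimate below is in the spirit of Saint Raymond's work on multivalued contractions [14].

**Proposition 3.2.** *Let $X$ be admissible and $Fix(T)\ne\emptyset$. All sequences (1.2) converge strongly for all $D=I-u$, $u\in X$, if and only if (1.4) holds.*

*Proof.* Sufficiency follows from Theorem 1.1. Conversely, let $p,w\in Tp$ with $w\ne p$, and take $D=I-p$. Then $p\in S_\lambda$ for all $\lambda$. If $x$ solves (2.2), then (2.1) gives

$$\|w-p\|\le\|w-T_wx\|+\|T_wx-p\|\le(2+\lambda)\|x-p\|.$$

Alternating between $p$ and these solutions produces a divergent sequence. ∎

### 3.1. A convergence criterion

In this subsection $X$ is admissible. For $p\in Fix(T)$, define

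$$E(p):=\{q:\ x_n\rightharpoonup q\text{ and }\|x_n-T_px_n\|\to0\text{ for some sequence }(x_n)\}.$$

Note that $p\in E(p)$. In finite dimensions, $E(p)=Fix(T_p)$.

**Lemma 3.3.** *If $q\in E(p)$, then $[p,q]\subset E(p)\subset Fix(T)$.*

*Proof.* The second inclusion follows from Lemma 2.1. For the first, translate so that $p=0$, and assume $q\ne0$. Take $x_n\rightharpoonup q$ with $x_n-y_n\to0$, where $y_n=T_0x_n$. We may assume that $\|x_n\|\to r>0$ and $y_n\neq0$.

By separation, there are norm-one functionals $\xi_n$ with $\xi_n\ge\|y_n\|$ on $Tx_n$. In particular, $\xi_n(x_n)\to r$. Fix $s\in(0,1)$ and put $z_n=T_0(sx_n)$. By (2.1) and nonexpansivity,

$$\|z_n\|\le s\|x_n\|,\qquad \xi_n(z_n)\ge\|y_n\|-(1-s)\|x_n\|.$$

Hence $\|z_n\|\to sr$, $\|sx_n\|\to sr$ and $\|z_n+sx_n\|\to2sr$. Uniform convexity gives $z_n-sx_n\to0$, so $sq\in E(0)$. ∎

**Theorem 3.4.** *Let $X$ be admissible, and let $p\in Fix(T)$ satisfy*

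$$\langle Dp,J(q-p)\rangle\ge0\quad\text{for all }q\in E(p).\tag{3.1}$$

*Then any solutions $x_\lambda$ of $x+\lambda Dx=T_px$ converge strongly to $p$ as $\lambda\to0$. In particular, $p\in\operatorname{Li}S_\lambda$. Condition (3.1) holds if its inequality holds for all $q$ with $[p,q]\subset Fix(T)$.*

*Proof.* The first estimate follows the proof of [1, Theorem 3.3], with (2.1) in place of (1.4). Writing $x=x_\lambda$, we have

$$\lambda\langle Dx,J_\varphi(x-p)\rangle=\langle T_px-p,J_\varphi(x-p)\rangle-\langle x-p,J_\varphi(x-p)\rangle\le0.$$

Since $D=I-f$, it follows that

$$(1-k)\|x_\lambda-p\|\,\varphi(\|x_\lambda-p\|)\le-\langle Dp,J_\varphi(x_\lambda-p)\rangle.\tag{3.2}$$

Thus $(x_\lambda)$ is bounded, and $x_\lambda-T_px_\lambda=-\lambda Dx_\lambda\to0$.

Every sequence $\lambda_n\to0$ therefore has a subsequence along which $x_{\lambda_n}\rightharpoonup q\in E(p)$. Along it, the right side of (3.2) tends to $-\langle Dp,J_\varphi(q-p)\rangle\le0$, so $x_{\lambda_n}\to p$. The last assertion follows from Lemma 3.3. ∎

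In Example 3.1 we have $E(p)=[0,p]$, and the solutions of (3.1) form exactly the limit set $[0,1]\times\{0\}$.

**Corollary 3.5.** *Let $X$ be admissible. If $Fix(T)$ is nonempty and contains no nondegenerate segment, then $S_\lambda$ converges to $Fix(T)$ in the sense of Mosco, for every $D$.*

*Proof.* By Lemma 3.3, $E(p)=\{p\}$ for every fixed point $p$. Hence $Fix(T)\subset\operatorname{Li}S_\lambda$. If $x_n\in S_{\lambda_n}$, $\lambda_n\to0$ and $x_n\rightharpoonup x$, then $d(x_n,Tx_n)\le\lambda_n\|Dx_n\|\to0$, and Lemma 2.1 applies. ∎

For convex values, this extends Pietramala's theorem [3], in which $Fix(T)=\{p\}$ and $Tp=\{p\}$. Nontrivial fixed point sets without segments are plentiful.

**Example 3.6.** Let $G$ be the graph of any continuous function on $[0,1]$, in the Euclidean plane. Put

$$g^+(x)=\min_{y\in G}(y_2+\|x-y\|),\qquad g^-(x)=\max_{y\in G}(y_2-\|x-y\|).$$

Both functions are nonexpansive, and $g^-(x)\le x_2\le g^+(x)$. We have $g^+(x)=x_2$ exactly when $x$ lies on or vertically above $G$, and $g^-(x)=x_2$ exactly when $x$ lies on or vertically below $G$. Hence

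$$Tx=[0,1]\times\{(g^+(x)+g^-(x))/2\}$$

is nonexpansive and $Fix(T)=G$.

**Corollary 3.7.** *Let $X$ be a Hilbert space, $Fix(T)\ne\emptyset$ and $D=\nabla g$. Every local minimizer of $g$ on $Fix(T)$ belongs to $\operatorname{Li}S_\lambda$, and at least one exists.*

*Proof.* A local minimizer $p$ satisfies $\langle Dp,q-p\rangle\ge0$ whenever $[p,q]\subset Fix(T)$. A global minimizer exists because $g$ is continuous and strongly convex, and $Fix(T)$ is weakly sequentially closed by Lemma 2.1. ∎

### 3.2. Hilbert spaces

When $D$ is not a gradient, there is no function to minimize, and the solvability of (3.1) needs another argument. In this subsection $X$ is a Hilbert space.

Call $p\in Fix(T)$ *inner* if every $v\in X$ with $\langle v,y-p\rangle\ge0$ for all $y\in Tp$ is orthogonal to $Tp-p$. This says that $p$ lies in the quasi relative interior of $Tp$ in the sense of Borwein and Lewis [15]. In finite dimensions, this is the relative interior. A fixed point with $Tp=\{p\}$ is inner.

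**Lemma 3.8.** *Let $p\in Fix(T)$ and $K=Tp-p$. Suppose that $x_n\rightharpoonup q$ and $x_n-T_px_n\to0$.*

(i) *$\langle c,q-p\rangle\ge0$ for all $c\in K$.*

(ii) *If $q-p\perp K$, then $H(Tx_n,x_n+K)\to0$ and $Tq=q+K$.*

*Proof.* Assume $p=0$. We have $\langle y-T_0x_n,T_0x_n\rangle\ge0$ for $y\in Tx_n$, and the sets $Tx_n$ are uniformly bounded. So there are $\delta_n\to0$ such that

$$\langle y,x_n\rangle\ge\|x_n\|^2-\delta_n\quad\text{for all }y\in Tx_n.\tag{3.3}$$

Say that $y\in Tx_n$ and $c\in K$ are *matched* if $\|y-c\|\le\|x_n\|$. Since $H(Tx_n,K)\le\|x_n\|$, every point of either set is matched with a point of the other.

For a matched pair, (3.3) gives

$$\langle c,x_n\rangle=\langle y,x_n\rangle-\langle y-c,x_n\rangle\ge-\delta_n.$$

This proves (i).

If $q\perp K$, compactness of $K$ gives $\varepsilon_n:=\max_{c\in K}|\langle c,x_n\rangle|\to0$. For every matched pair,

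$$\|y-c-x_n\|^2\le2\|x_n\|^2-2\langle y-c,x_n\rangle\le2\delta_n+2\varepsilon_n.$$

Hence $H(Tx_n,x_n+K)\to0$, and therefore

$$H(x_n+K,Tq)\le\|x_n-q\|+o(1).$$

By compactness, for each $c\in K$ there is $w\in Tq$, and for each $w\in Tq$ there is $c\in K$, such that $\|x_n+c-w\|\le\|x_n-q\|+o(1)$ along a subsequence. Since

$$\|x_n+c-w\|^2=\|x_n-q\|^2+\|q+c-w\|^2+o(1),$$

this forces $w=q+c$. Thus $Tq=q+K$. ∎

**Lemma 3.9.** *Let $p$ be an inner fixed point and $K=Tp-p$. Then*

$$E(p)=\{q:\ Tq=q+K,\ q-p\perp K\}.\tag{3.4}$$

*This set is closed and convex, and $E(q)=E(p)$ for every $q\in E(p)$.*

*Proof.* If $q$ belongs to the right side of (3.4), then $T_pq=q$, so $q\in E(p)$. Conversely, let $q\in E(p)$. Lemma 3.8(i) and the definition of an inner point give $q-p\perp K$, and Lemma 3.8(ii) gives $Tq=q+K$.

Each $q\in E(p)$ is thus an inner fixed point with the same set $K$, so (3.4) yields $E(q)=E(p)$. Lemma 3.3, applied at $q$, now shows that $E(p)$ is convex. Closedness follows from (3.4) and the continuity of $T$. ∎

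**Proposition 3.10.** *Suppose that $Tx\subset C$ for all $x\in C$, where $C$ is nonempty, bounded, closed and convex. Then $T$ has an inner fixed point in $C$.*

*Proof.* Choose $u\in C$. Put $C_0=\{u\}$ and $C_{n+1}=\overline{\operatorname{co}}(C_n\cup T(C_n))$. The closure of $\bigcup_nC_n$ is separable, convex and invariant, so we may assume that $C$ is separable.

Let $(w_i)_{i\ge1}$ be dense in $C$, and define

$$\sigma(x):=\sum_{i=1}^\infty2^{-i}T_{w_i}x,\qquad x\in C.$$

This is a continuous selection of $T$. Every fixed point $p$ of $\sigma$ is inner. Indeed, if $\langle v,\cdot-p\rangle$ is nonnegative on $Tp$, then it vanishes at all the points $T_{w_i}p$, and these are dense in $Tp$. It remains to find a fixed point of $\sigma$, which need not be nonexpansive.

By Lemma 2.2(i), there are $x_n\in C$ with $x_n=\frac1nu+(1-\frac1n)\sigma(x_n)$. Thus $x_n-\sigma(x_n)\to0$. Passing to a subsequence, we have $x_n\rightharpoonup p\in C$, and $p\in Tp$ by Lemma 2.1. Translate so that $p=0$, and put

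$$K=T0,\qquad \varepsilon_n=\max_{c\in K}|\langle c,x_n\rangle|\to0.$$

Every $y\in Tx_n$ is within $\|x_n\|$ of $K$, so $\langle y-x_n,x_n\rangle\le\varepsilon_n$. Consequently, all terms of the series

$$\sum_i2^{-i}\big(\varepsilon_n-\langle T_{w_i}x_n-x_n,x_n\rangle\big)=\varepsilon_n-\langle\sigma(x_n)-x_n,x_n\rangle$$

are nonnegative. Its sum tends to zero, so $\langle T_{w_i}x_n-x_n,x_n\rangle\to0$ for each $i$.

Now $\|T_{w_i}x_n-T_0x_n\|\le\|w_i\|$ and $\inf_i\|w_i\|=0$. Hence also $\langle T_0x_n-x_n,x_n\rangle\to0$. Using $\|T_0x_n\|\le\|x_n\|$, we obtain

$$\|T_0x_n-x_n\|^2\le2\langle x_n-T_0x_n,x_n\rangle\to0.$$

Lemma 3.8(ii), with $q=p=0$, shows that $K_n:=Tx_n-x_n$ converges to $K$ in the Hausdorff metric.

Fix $i$. The point $v_n=T_{w_i}x_n-x_n$ is the projection of $w_i-x_n$ onto $K_n$. The sequence $(v_n)$ is relatively compact, and its cluster points lie in $K$. Let $v$ be one of them. Given $c\in K$, choose $c_n\in K_n$ with $c_n\to c$. Passing to the limit along a subsequence in

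$$\langle w_i-x_n-v_n,c_n-v_n\rangle\le0$$

gives $\langle w_i-v,c-v\rangle\le0$. Hence $v_n\to P_Kw_i=T_{w_i}0$.

Summing over $i$, by dominated convergence, we conclude that $\sigma(0)=\lim_n(\sigma(x_n)-x_n)=0$. ∎

**Theorem 3.11.** *Let $X$ be a Hilbert space, and suppose that $T$ leaves a nonempty bounded closed convex set invariant. Then $T$ has an inner fixed point. For every inner fixed point $p$ and every $D$, the VI*

$$x^*\in E(p),\qquad\langle Dx^*,q-x^*\rangle\ge0\quad\text{for all }q\in E(p)\tag{3.5}$$

*has a unique solution. For all admitted parameters $\alpha_n<1$ and $\mu_n$, the method (1.2) with $x_n^T=T_{x^*}x_n$ is solvable and converges strongly to $x^*$.*

*Proof.* The first assertion is Proposition 3.10. By Lemma 3.9, $E(p)$ is nonempty, closed and convex. So (3.5) has a unique solution, the fixed point of the contraction $P_{E(p)}\circ f$. The same lemma gives $E(x^*)=E(p)$. Hence $x^*$ satisfies (3.1), and Theorem 3.4 applies. ∎

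The invariance hypothesis holds if $T$ has bounded range. It also holds if $Tp=\{p\}$ for just one point $p$, since balls about $p$ are then invariant. Under (1.4), formula (3.4) gives $E(p)=Fix(T)$, and (3.5) becomes (1.1).

### 3.3. Convergence of the solution sets

The next theorem makes no assumption on the fixed points of $T$.

**Theorem 3.12.** *Let $X$ be two-dimensional, smooth and strictly convex. Then $\operatorname{Li}S_\lambda=\operatorname{Ls}S_\lambda$. If $T$ has bounded range, then $S_\lambda$ converges in the Hausdorff metric to a continuum contained in $Fix(T)$.*

*Proof.* Suppose that $z\in\operatorname{Ls}S_\lambda\setminus\operatorname{Li}S_\lambda$. Then $z\in Tz$. Also $Dz\ne0$, since otherwise $z\in S_\lambda$ for all $\lambda$.

Take coordinates centered at $z$. There are $\delta>0$ and numbers $t_1>s_1>t_2>s_2>\cdots\to0$ such that, for $W=[-3\delta,3\delta]^2$,

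$$D\ne0\text{ on }W,\qquad S_{s_j}\cap W=\emptyset,\qquad S_{t_j}\cap(-\delta,\delta)^2\ne\emptyset.$$

For $x\in W$, the set

$$\Lambda(x):=\{\lambda\in\mathbb R:x+\lambda Dx\in Tx\}$$

is a possibly empty interval that contains no $s_j$.

*Step 1: Disjoint continua of solutions.* For $x\in S_\lambda$, we have

$$\lambda(1-k)\|x\|\le\lambda\|f(0)\|+\max_{y\in T0}\|y\|.$$

Hence $\{(\lambda,x):s_j\le\lambda\le t_j,\ x\in S_\lambda\}$ is compact. It projects onto $[s_j,t_j]$ with connected fibers by Lemma 2.2(ii), so it is connected. Thus

$$M_j:=\bigcup_{s_j\le\lambda\le t_j}S_\lambda$$

is a continuum that meets both $(-\delta,\delta)^2$ and the complement of $W$.

By (P1), a subcontinuum of $M_j\cap[-2\delta,2\delta]^2$ joins $(-\delta,\delta)^2$ to a side of $[-2\delta,2\delta]^2$. After passing to a subsequence and rotating the coordinates, this is always the top side. Applying (P1) again, we find continua

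$$L_j\subset M_j\cap([-2\delta,2\delta]\times[\delta,2\delta])$$

that meet the top and bottom sides of the rectangle $Q:=[-3\delta,3\delta]\times[\delta,2\delta]$. Moreover,

$$\Lambda(x)\subset(s_j,\infty)\ \text{ on }L_j,\qquad \Lambda(x)\subset(-\infty,s_j)\ \text{ on }L_l\ \text{ for }l>j.$$

In particular, the $L_j$ are pairwise disjoint. Choose $e_j\in L_j$ on the top side of $Q$. Passing to a subsequence, we may assume that $(e_j)$ is strictly monotone along that side.

*Step 2: Separating continua.* Let $Z_j^+$ and $Z_j^-$ be the sets of $x\in Q$ for which $\Lambda(x)$ meets $[s_j,\infty)$ and $(-\infty,s_j]$, respectively. They are disjoint. They are compact, because $D$ does not vanish on $Q$. They contain $L_j$ and $L_{j+1}$, respectively.

The closed set $\{x\in Q:d(x,Z_j^+)=d(x,Z_j^-)\}$ misses $Z_j^+\cup Z_j^-$ and separates $L_j$ from $L_{j+1}$ in $Q$. By (P2), one of its components $G_j$ also separates them. Therefore:

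- $\Lambda(x)=\emptyset$ on $G_j$, so $G_j$ misses every $L_l$;
- $G_j$ meets the top side of $Q$ strictly between $e_j$ and $e_{j+1}$;
- $G_j$ contains a point $a_j\in[-2\delta,2\delta]\times\{3\delta/2\}$.

For $i<j$, the sets $G_i$ and $G_j$ meet the top side on opposite sides of $e_j$, while $L_j$ joins $e_j$ to the bottom side. By (P3),

$$\text{no continuum in }Q\setminus L_j\text{ meets both }G_i\text{ and }G_j\qquad(i<j).\tag{3.6}$$

*Step 3: Rays free of solutions.* For $x\in Q$, let $\xi_x$ be the functional $\det(Dx,\cdot)$ divided by its norm. If $\Lambda(x)=\emptyset$, the line $x+\mathbb RDx$ misses the convex set $Tx$. So $\xi_x(y-x)$ has one strict sign for all $y\in Tx$.

This sign is locally constant in $x$, hence constant on each $G_j$. Keeping infinitely many indices and changing the sign of all the $\xi_x$ if necessary, we may assume that

$$\max_{y\in Tx}\xi_x(y)<\xi_x(x)\qquad(x\in G_j).$$

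Let $v(x)$ be the unit vector with $\xi_x(v(x))=1$. By strict convexity, it is unique and depends continuously on $x\in Q$. If $x\in G_j$ and $x'=x+\tau v(x)$ with $\tau\ge0$, then

$$\max_{y\in Tx'}\xi_x(y)\le\max_{y\in Tx}\xi_x(y)+\tau<\xi_x(x'),\qquad \xi_x(Dx')=\xi_x(Dx'-Dx)\ge(1-k)\tau\ge0.$$

Thus $x'+\lambda Dx'\notin Tx'$ for all $\lambda>0$. Consequently,

$$\text{for }x\in G_j,\text{ the ray }x+[0,\infty)\,v(x)\text{ misses every }L_l.\tag{3.7}$$

*Step 4: The rays have a common point.* We may assume that $a_j\to a$, an interior point of $Q$. Choose $R>0$ such that the closed ball $B(a,3R)$ lies in the interior of $Q$. Choose $r\in(0,R)$ such that $\xi_a(v(c))>0$ for all $c\in B(a,r)$.

For large $j$, (P1) gives a continuum $G_j'\subset G_j\cap B(a,r)$ containing $a_j$ and a point $b_j$ with $\|b_j-a\|=r$. We may assume that $b_j\to b$.

The lines $a+\mathbb Rv(a)$ and $b+\mathbb Rv(b)$ are distinct. Otherwise $b-a=\pm rv(a)$ and $v(b)=\pm v(a)$. Smoothness would then give $\xi_b=\pm\xi_a$, and hence

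$$0=|\xi_a(Db-Da)|\ge(1-k)r>0.$$

So we can choose $\tau_0\in(R,2R)$ such that $y_0=a+\tau_0v(a)$ is not on the second line. Put $h_c(y)=\det(v(c),y-c)$. Then $h_b(y_0)\ne0$, and $h_a$ takes both signs in every neighborhood of $y_0$. Hence there is $y\in Q$ with

$$h_a(y)h_b(y)<0,\qquad\xi_a(y-a)>r.$$

For large $j$, the continuous function $c\mapsto h_c(y)$ has opposite signs at $a_j$ and $b_j$. It therefore vanishes at some $c_j\in G_j'$, which means that $y=c_j+\tau_jv(c_j)$ for some $\tau_j\in\mathbb R$. Since $\xi_a(y-c_j)>0$ and $\xi_a(v(c_j))>0$, we have $\tau_j>0$.

For large $i<j$, the continuum $[c_i,y]\cup[y,c_j]$ lies in $Q$, meets $G_i$ and $G_j$, and misses $L_j$ by (3.7). This contradicts (3.6) and proves the first assertion.

If $T$ has bounded range, the continua $S_\lambda$ are uniformly bounded. Their Kuratowski convergence is then Hausdorff convergence. The limit is a continuum, and it lies in $Fix(T)$ by continuity of $T$. ∎

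The restriction on the dimension cannot be removed, even when the values of $T$ are parallel segments.

**Example 3.13.** In Euclidean $\mathbb R^3=\mathbb R\times\mathbb C$, let $C=[0,1]\times\{|z|\le1\}$. Define $\omega(0)=0$ and

$$\omega(b)=\frac{b^2}{10}e^{i\theta(b)},\qquad\theta(b)=\frac\pi4\sin(\log b)\qquad(0<b\le1).$$

Then $\omega$ is continuously differentiable, $|\omega'(b)|\le3b/10$, and

$$|\omega'(b)|^2+|1-\omega(b)|^2\le\frac{9b^2}{100}+1-\frac{\sqrt2\,b^2}{10}+\frac{b^4}{100}\le1.$$

By the Cauchy–Schwarz inequality, $(b,z)\mapsto(1-\omega(b))z$ is nonexpansive on $C$. Hence

$$T(b,z):=[0,1]\times\{(1-\omega(b))z\}$$

is a nonexpansive mapping of $C$ into $KC(C)$. For $D=I-(0,1)$, a direct computation gives

$$S_\lambda=\Big\{\Big(b,\frac{\lambda}{\lambda+\omega(b)}\Big):0\le b\le\frac1{1+\lambda}\Big\}.$$

Write $\lambda=e^{-2\tau}/10$. For $\tau=2\pi n$ with $n\ge1$, the point $(e^{-\tau},1/2)$ belongs to $S_\lambda$. Thus $(0,1/2)\in\operatorname{Ls}S_\lambda$.

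Now take $\tau_n=2\pi n+\pi/2$, with corresponding parameters $\lambda_n$. Suppose that points $(b_n,z_n)\in S_{\lambda_n}$ converge to $(0,1/2)$. Then $\omega(b_n)/\lambda_n\to1$. Taking moduli gives $b_ne^{\tau_n}\to1$, so $\theta(b_n)\to-\pi/4$. But then $\omega(b_n)/\lambda_n\to e^{-i\pi/4}$, a contradiction.

Therefore $(0,1/2)\notin\operatorname{Li}S_\lambda$. Composing $T$ with $P_C$ gives the same example in every Hilbert space of dimension at least three.

Convexity of the values cannot be removed from Theorem 3.12 either.

**Example 3.14.** On $\mathbb R$, the mapping $Tx=\{x\}\cup\{(1-4^{-n})x:n\ge1\}$ is nonexpansive and has compact values. For $Dx=x-1$, we have

$$S_\lambda=\{1\}\cup\{\lambda/(\lambda+4^{-n}):n\ge1\}.$$

For $m\ge1$, the distance from $1/2$ to $S_\lambda$ is $0$ when $\lambda=4^{-m}$ and $1/6$ when $\lambda=2\cdot4^{-m}$. Composing with the projection onto a line gives an example in the Euclidean plane.

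### 3.4. Open questions

(i) If $T$ has bounded range, is $\operatorname{Li}S_\lambda$ nonempty in every admissible space? The proof of Theorem 3.11 uses the linearity of orthogonality.

(ii) In Example 3.13, $Fix(T)$ contains a disc. Do the sets $S_\lambda$ converge in Euclidean $\mathbb R^n$ whenever $Fix(T)$ contains no two-dimensional convex set?
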